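# The Spectral Method for Ranking in Graphs with Locality: Sample Complexity and a KPZ Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral method (Rank Centrality) in the Bradley–Terry–Luce model when neighboring items have comparable scores but the global dynamic range is exponentially large. For every connected graph, we give an entrywise error bound that does not involve the global range. Our main result identifies the error on the planar grid with linear scores. With $L$ comparisons per edge, at distances $L^2$ along the score gradient and $L$ across it, the centered error converges to a solution of the Kardar–Parisi–Zhang (KPZ) equation. The sides of the grid generate the initial condition, a two-sided Brownian motion with an explicit drift, and the limit approaches the Tracy–Widom law at larger distances. As a consequence, the spectral method needs about $\sqrt n$ comparisons per edge to rank the $n$ items of this grid, whereas $O(\log^2 n)$ suffice for least squares.

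## 1 Introduction

In the Bradley–Terry–Luce (BTL) model, $n$ items with unknown scores $\theta^\star\in\mathbb R^n$ occupy the nodes of a connected graph $G=(V,E)$. Each edge $(i,j)$ is compared $L$ times, independently, and $i$ wins with probability $p_{i,j}=\sigma(\theta_i^\star-\theta_j^\star)$, where $\sigma(x)=1/(1+e^{-x})$. Let $y_{i,j}=1-y_{j,i}$ be the fraction won by $i$. Following Chen [Che23], we distinguish the global and local dynamic ranges:
$$\log\kappa=\max_{i,j}|\theta^\star_i-\theta^\star_j|,\qquad \log\kappa_E=\max_{(i,j)\in E}|\theta^\star_i-\theta^\star_j|.$$

When only nearby items are compared, $\kappa_E$ can be bounded while $\kappa$ is exponentially large. Chen showed that maximum likelihood estimation (MLE) is then governed by effective resistances, given enough samples. The spectral method must instead estimate exponentially small stationary probabilities, and [Che23, Section 3.5] asks whether it works with polynomially many samples, even in exact arithmetic. We answer this for general graphs, and determine the limit law of the error on the following instance.

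**Definition 1** (Linear grid). Let $G$ be the nearest-neighbor grid on $\{0,\dots,N\}^2$, so that $n=(N+1)^2$. A node $v$ has *level* $|v|=v_1+v_2$ and *transverse position* $x(v)=v_1-v_2$. For a fixed $\beta>0$, its score is $\theta^\star_v=-\beta|v|$. The best item is $o=(0,0)$.

This graph is $\mathsf{Grid2D}(n,1,1)$ in [Che23], whose planar experiments also use scores linear in $v_1+v_2$.

### 1.1 Main contributions

1. On every connected graph, the spectral method has pairwise errors $\tilde O\big(\kappa_E\sqrt{n/L}+\kappa_E^2n/L\big)$, whatever the value of $\kappa$ (Theorem 1).

2. On the linear grid, its centered error field converges to the solution of the KPZ equation
$$\partial_th=\tfrac12\partial_x^2h+\tfrac12(\partial_xh)^2+\dot{\mathsf W},\qquad h(0,x)=B(x)-b|x|.$$
Here $\dot{\mathsf W}$ is space-time white noise, $B$ is a two-sided Brownian motion, and $b>0$ is explicit (Theorem 2). Tracy–Widom fluctuations follow in a further limit (Corollary 2).

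3. On the same instance, the spectral method ranks correctly at the threshold $L=\tilde\Theta(\sqrt n)$, although all resistances are $O(\log n)$ and least squares succeeds with $L=O(\log^2n)$ (Corollary 1).

### 1.2 Related works

The spectral method is due to [NOS17]. On Erdős–Rényi graphs with bounded $\kappa$, it has the optimal entrywise rate [CFMW19], is asymptotically normal [GSZ23], and loses only a constant factor to MLE [CGZ22]. General designs are treated in [LMS26, YM26]. The bound of [YM26] is $\tilde O(\kappa/\sqrt\lambda)$, where $\lambda$ is the algebraic connectivity weighted by sample counts. It requires $\lambda\gtrsim\kappa^2\log n$, which means exponentially many samples on the linear grid. The perturbation bound of [OCi93] already implies an error $\tilde O(\kappa_En/\sqrt L)$, and Theorem 1 lowers the resulting sample size from about $n^2$ to about $n$.

The KPZ equation [KPZ86] is the weak-noise limit of particle systems [BG97], directed polymers [AKQ14], and random walks in space-time random environments [CG17, Par24]. In our setting the paths backtrack and reuse the same noise, and the initial condition has to be derived from a reflecting boundary. We use three ideas from earlier work:

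- regeneration for ballistic walks and stretched polymers [SZ99, IV12];
- the Gaussian correction that a path's self-interaction makes to the centering constant [GT19];
- the identification of a multiplicative chaos through shifts of its noise [Sha16].

We know of no earlier KPZ limit for a ranking estimator.

### 1.3 Notation

We write $\mathbb E,\mathbb P$ for data and noise, $\mathsf E,\mathsf P$ for auxiliary paths, and $\Rightarrow$ for convergence in law. On the linear grid, set
$$p=\sigma(\beta),\quad q=1-p,\quad \mu=p-q,\quad \rho=q/p,\quad \Lambda=pqL/\mu,\quad T=\mu\Lambda^2 .$$
Let $\nu_j=(1-\rho)\rho^j$ for $j\in\mathbb N=\{0,1,\dots\}$, and note that $\sum_j\nu_j^2=\mu$. The interval with endpoints $0$ and $y$ is $\langle y\rangle$. In statements about the grid, constants may depend on $\beta$ and on other fixed parameters, but not on $L$ or $N$.

## 2 Preliminaries

### 2.1 The spectral method

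Fix $d$ at least the maximum degree. Let $P_{i,j}=y_{j,i}/d$ on edges, and choose the diagonal to make $P$ stochastic. The method returns $\theta=\log\pi$, where $\pi$ is stationary for $P$. The output does not depend on $d$. We write $\delta=\theta-\theta^\star$ and study the differences $\delta_i-\delta_j$.

The *winner-stays walk* is defined from the true scores. At node $i$, it selects each incident edge $(i,j)$ with probability $1/d$, and does nothing with the remaining probability. We say that the selected edge is *played*. The walk then stays at $i$ with probability $p_{i,j}$ and otherwise moves to $j$. Either way, the play receives the weight $y_{i,j}/p_{i,j}$. Stop the walk at its hitting time $\tau$ of a node $o$, and let $W$ be the product of the weights.

**Lemma 1.** If all $y_{i,j}\in(0,1)$, then $e^{\delta_v-\delta_o}=\mathsf E_vW$.

*Proof.* Probability times weight equals $p_{j,i}y_{i,j}/(dp_{i,j})=e^{\theta^\star_j-\theta^\star_i}P_{j,i}$ for a move from $i$ to $j$. For staying at $i$, these products sum to $P_{i,i}$. Reversing paths shows that $e^{\theta^\star_v-\theta^\star_o}\mathsf E_vW$ is the expected number of visits to $v$ in one $P$-excursion from $o$. This number is $\pi_v/\pi_o$. ∎

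On the grid we take $d=4$. The same rule defines a walk on the quadrant $\mathbb N^2$, and a *free walk* on $\mathbb Z^2$, for which $\tau$ is the hitting time of level $0$. In all three cases there is $c_0>0$ such that
$$\mathsf E_ve^{\lambda\tau}\le e^{C\lambda|v|},\qquad 0\le\lambda\le c_0. \tag{1}$$
Indeed, the level of the free walk has a constant negative drift. For the other two walks, the Euclidean norm has bounded increments and drift at most $-\mu/8$ outside a bounded set.

### 2.2 The KPZ equation

Let $\dot{\mathsf W}$ and $\dot B$ be independent white noises on $(0,\infty)\times\mathbb R$ and $\mathbb R$, and set $B(y)=\dot B(\mathbf 1_{\langle y\rangle})$. Let $\mathcal Z$ be the Itô solution of
$$\partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\mathcal Z\dot{\mathsf W},\qquad \mathcal Z(0,x)=e^{B(x)-b|x|},\qquad b=\tfrac12-\alpha .$$
Then $\mathcal Z(t,x)$ is a positive, square-integrable function of the two noises [Mue91, BG97]. The Cole–Hopf solution of KPZ is $h=\log\mathcal Z$.

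We need two Feynman–Kac identities (see [BC95]). Let $X,X'$ be independent Brownian motions from $x$, and let $\mathcal I_t$ be the occupation density of $X-X'$ at zero up to time $t$. First,
$$\mathbb E\mathcal Z(t,x)^2=\mathsf E\exp\Big(\alpha|X_t|+\alpha|X'_t|+\mathcal I_t+\big|\langle X_t\rangle\cap\langle X'_t\rangle\big|\Big). \tag{2}$$
Next, for a *test pair* $\varphi\in C_c((0,\infty)\times\mathbb R)$, $\chi\in C_c(\mathbb R\setminus\{0\})$, put
$$\Xi=\dot{\mathsf W}(\varphi)+\dot B(\chi),\qquad m=\int_0^t\varphi(t-r,X_r)\,dr+\int_{\langle X_t\rangle}\chi .$$
For finitely many test pairs, $\Xi$ and $m$ denote the corresponding vectors. Then, for bounded $F$,
$$\mathbb E\big[\mathcal Z(t,x)F(\Xi)\big]=\mathsf E\,\mathbb E\big[e^{\alpha|X_t|}F(\Xi+m)\big]. \tag{3}$$
For exponential $F$, this follows by a Cameron–Martin shift of both noises. The general case follows by uniqueness of Laplace transforms.

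## 3 The spectral method in general graphs

**Theorem 1.** Let $0<\epsilon<1/2$. Each of the following holds with probability at least $1-\epsilon$.

(a) On any connected graph with $L\ge C\kappa_E^2\log(n/\epsilon)$, where $C$ is universal,
$$\max_{i,j}|\delta_i-\delta_j|\le C\kappa_E\sqrt{\frac{n\log(n/\epsilon)}L}+C\kappa_E^2\frac nL .$$

(b) On the linear grid with $L\ge C\log(n/\epsilon)$, for all $v$,
$$|\delta_v-\delta_o|\le C\sqrt{\frac{|v|\log(n/\epsilon)}L}+C\frac{|v|}L .$$

**Remark 1.** On a line graph the spectral method equals MLE, and both terms $\sqrt{n/L}$ and $n/L$ occur [Che23, Section 4.2].

*Proof.* **Step 1: derivatives.** Orient the edges, and write $y_e,p_e$ for the observed and true frequencies. Take $\eta>0$ with all $p_e\in[2\eta,1-2\eta]$, and work in the box $|y_e-p_e|\le\eta$.

By the Markov chain tree theorem, $\pi_i$ is proportional to
$$M_i=\sum_{\mathcal T}\prod_{(u\to w)\in\mathcal T}y_{w,u},$$
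where $\mathcal T$ ranges over spanning trees oriented toward $i$. Hence $M_i$ is affine in each $y_e$, and
$$|\partial_e\log M_i|\le1/\eta,\qquad \sum_e|\partial_e\log M_i|\le n/\eta .$$
For $F=\log(M_i/M_j)$, affinity gives
$$\partial_e^2F=-\partial_eF\,(\partial_e\log M_i+\partial_e\log M_j),\qquad\text{so}\qquad|\partial_e^2F|\le(2/\eta)|\partial_eF|. \tag{4}$$
Thus varying $y_e$ changes $|\partial_eF|$ by a factor of at most $e^4$. Let $D$ be the supremum of $\sum_e|\partial_eF|$ over the box.

**Step 2: fluctuation and bias.** Let $\xi_e$ be $y_e-p_e$ clipped to $[-\eta,\eta]$. If $L\ge C\eta^{-2}\log(n/\epsilon)$, no clipping occurs with probability at least $1-\epsilon/2$.

Changing one comparison on $e$ changes $F(p+\xi)$ by at most $e^4|\partial_eF|/L$. The squares of these changes sum to at most $CD/(\eta L)$. If a function of independent variables always has such a sum of squares at most $w$, its deviations from the mean have tails at most $2e^{-u^2/2w}$ [BLM13, Theorem 6.7].

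For the bias, write
$$\frac{d}{du}\mathbb EF(p+u\xi)=\sum_e\mathbb E\big[\xi_e\,\partial_eF(p+u\xi)\big].$$
Let $G_e$ be the last derivative with $\xi_e$ reset to zero. It is independent of $\xi_e$, and (4) gives $|\partial_eF-G_e|\le C|\xi_e||G_e|/\eta$. Also $\mathbb E\xi_e^2\le1/L$ and $|\mathbb E\xi_e|\le1/(\eta L)$. The sum is therefore at most $CD/(\eta L)$ in absolute value.

Since $F(p)=\theta^\star_i-\theta^\star_j$, a union bound over pairs yields
$$|\delta_i-\delta_j|\le C\sqrt{\frac{D\log(n/\epsilon)}{\eta L}}+\frac{CD}{\eta L}.$$

**Step 3: bounding $D$.** For (a), take $\eta=1/(4\kappa_E)$ and use $D\le2n/\eta$.

For (b), take $(i,j)=(v,o)$, with $\eta$ so small that $|\log W|\le c_0\tau/2$ throughout the box. Lemma 1 gives $\sum_e|\partial_eF|\le\mathsf E_v[\tau W]/(\eta\,\mathsf E_vW)$. By Jensen's inequality and (1),
$$\exp\Big(\frac{c_0}2\frac{\mathsf E_v[\tau W]}{\mathsf E_vW}\Big)\le\mathsf E_v\big[e^{c_0\tau/2}W\big]\,\mathsf E_v\big[W^{-1}\big]\le e^{C|v|}.$$
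Hence $D\le C|v|$. ∎

## 4 The spectral method in graphs with locality

### 4.1 The KPZ limit

Let $U_r$ be the continuous-time walk on $\mathbb Z$ started at $0$, stepping down at rate $p$ and up at rate $q$. Define
$$s=\frac\mu p\int_0^\infty\mathsf P(U_r=-1)\,\mathsf P(U_r=0)\,dr,$$
$$\alpha=q\mu\int_0^\infty\mathsf P(U_r=-1)\Big[1-\mathsf P(U_r=0)-2\,\mathsf P\big(U_r\in\{2,4,\dots\}\big)\Big]dr. \tag{5}$$
Appendix A.4 shows that $0<\alpha<q$, so $b=\frac12-\alpha$ is positive. Let $h$ be the solution in Section 2.2 with this $b$.

**Theorem 2.** There are numbers $a_L=(s+o(1))/L$, depending only on $\beta$ and $L$, with the following property. On the linear grid, let $L,N\to\infty$ with $\log N=o(L^{1/3})$. Take a fixed number of nodes $v^1,\dots,v^J\in[0,N/2]^2$ such that
$$|v^i|/T\to t_i\in[0,\infty),\qquad x(v^i)/\Lambda\to x_i\in\mathbb R .$$
Then
$$\big(\delta_{v^i}-\delta_o-a_L|v^i|\big)_{i\le J}\ \Rightarrow\ \big(h(t_i,x_i)\big)_{i\le J}.$$

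*Proof outline.* Lemma 1 writes the error as the logarithm of a polymer partition function. The walk crosses the interior, meets a side at distance $O(L)$ from $o$, and follows that side to $o$. The first stage produces $\dot{\mathsf W}$, and the second produces the initial condition. We show that the discrete versions of (2) and (3) converge, which identifies the limit. Section 4.2 gives the proof.

Three comments help to read the theorem.

- The term $a_L|v|$ only multiplies the true scores by $1-a_L/\beta$. The part of the error that affects the ranking is the KPZ field.
- The case $t=0$ covers all levels $|v|\ll L^2$. Two items with equal scores at distance of order $L$ already have an error of order one, as on a line graph.
- For every $\beta$, the Brownian motion has exactly the variance that is stationary for the equation. The one-point law of $h$ is therefore determined by the Fredholm determinant formula of [BCFV15, Theorem 2.9].

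Say that $\theta$ *ranks correctly* if $\theta_v>\theta_w$ whenever $\theta^\star_v>\theta^\star_w$. The least-squares estimator of [HOS19] minimizes $\sum_{(i,j)\in E}(\theta_i-\theta_j-\sigma^{-1}(y_{i,j}))^2$.

**Corollary 1.** On the linear grid, as $n\to\infty$, the probability of ranking correctly tends to

1. one for the spectral method, if $L\ge C\sqrt n\log n$;
2. zero for the spectral method, if $\log^4n\le L=o(\sqrt n)$;
3. one for least squares, if $L\ge C\log^2n$.

**Corollary 2.** As $t\to\infty$, $(h(t,0)+t/24)/(t/2)^{1/3}$ converges to the GUE Tracy–Widom law. Consequently, there are even integers $N=N_L$ with $t_L=N/T\to\infty$ such that, at the central node $v=(N/2,N/2)$,
$$\frac{\delta_v-\delta_o-a_LN+t_L/24}{(t_L/2)^{1/3}}\ \Rightarrow\ \mathrm{TW}_{\mathrm{GUE}}.$$

Both corollaries are proved in Appendix B.

### 4.2 Proof of Theorem 2

**Step 1: reduction to the quadrant.** Let $y_e$ be the winning frequency of the better endpoint of $e$. From now on, $\xi_e$ is $y_e-p$ clipped to $[-L^{-1/3},L^{-1/3}]$. By Hoeffding's inequality, some edge is clipped with probability at most $4ne^{-2L^{1/3}}\to0$. We may therefore use the clipped data, which we extend to an i.i.d. family on $\mathbb N^2$. Then $|\log W|\le C\tau L^{-1/3}$.

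The walks on the box and on the quadrant agree until a coordinate reaches $N$. From $v\in[0,N/2]^2$, this happens before $\tau$ with probability at most
$$\mathsf P_v(\tau>CN)+2CN\rho^{N/2-1}\le C'e^{-cN}.$$
By Cauchy–Schwarz and (1), the two values of $\mathsf E_vW$ differ by at most $Ce^{-cN/2+CNL^{-1/3}}\to0$. It thus suffices to prove joint convergence, on the quadrant, of
$$Z_L(v)=e^{-a_L|v|}\,\mathsf E_vW$$
to $\mathcal Z(t,x)$ at the given nodes. Fix one of them, with $|v|/T\to t$ and $x(v)/\Lambda\to x$.

**Step 2: averaging over the data.** Suppose a path plays an edge $k_+$ times from its better endpoint and $k_-$ times from its worse endpoint. With $k=(k_+,k_-)$ and $|k|=k_++k_-$, the edge contributes the factor
$$w_k=(1+\xi/p)^{k_+}(1-\xi/q)^{k_-}$$
to $W$. Define
$$\psi(k)=\log\mathbb Ew_k,\qquad A(k)=\frac{k_+}p-\frac{k_-}q,\qquad \phi(k)=\frac{pq}2\Big(A(k)^2-\frac{k_+}{p^2}-\frac{k_-}{q^2}\Big),$$
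and note that
$$\phi(k+k')-\phi(k)-\phi(k')=pq\,A(k)A(k'). \tag{6}$$
Let $g(u)=\min\{u^2/L,\,uL^{-1/3}\}$. This function is increasing and superadditive, and $g(u+u')\le4g(u)+4g(u')$.

**Lemma 2.** For all $k$, $|\psi(k)|\le Cg(|k|)$. Uniformly in $|k|\le L^{1/20}$:

1. $\psi(k)=\phi(k)/L+O(|k|^3L^{-3/2})$.
2. Under the law with density $w_k/\mathbb Ew_k$, the variable $\xi$ has mean $pqA(k)/L+O(|k|^2L^{-3/2}+L^{-10})$ and variance $(1+o(1))pq/L$.

*Proof.* The variable $\xi$ has subgaussian norm $O(L^{-1/2})$, mean $O(L^{-10})$, and second moment $pq/L+O(L^{-10})$. Clipping gives $|\psi|\le C|k|L^{-1/3}$. The inequality $w_k\le e^{A(k)\xi}$ gives $\psi\le C|k|^2/L$, and Jensen's inequality gives $\psi\ge-C|k|/L$. The remaining claims follow from the expansion
$$w_k=1+A(k)\xi+\frac{\phi(k)}{pq}\xi^2+O(|k|^3|\xi|^3).\qquad∎$$

For paths $\gamma,\gamma'$ with edge counts $k_e,k'_e$, write $A_e=A(k_e)$ and $A'_e=A(k'_e)$. Define the self-interaction and the mutual interaction
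$$\Psi(\gamma)=\sum_e\psi(k_e),\qquad I(\gamma,\gamma')=\sum_e\big[\psi(k_e+k'_e)-\psi(k_e)-\psi(k'_e)\big].$$
Independence across edges gives
$$\mathbb EW(\gamma)=e^{\Psi(\gamma)},\qquad\mathbb E[W(\gamma)W(\gamma')]=e^{\Psi(\gamma)+\Psi(\gamma')+I(\gamma,\gamma')}. \tag{7}$$

**Step 3: the discrete noises.** Locate each edge at its better endpoint. If $e$ is parallel to its nearer axis and at distance $j\le\log^2L$ from it, let $\nu(e)=\nu_j$. Otherwise let $\nu(e)=0$. For a test pair $(\varphi,\chi)$, set
$$c_e=-\frac LT\,\varphi\Big(\frac{|e|}T,\frac{x(e)}\Lambda\Big)-\frac{\nu(e)}{pq}\,\chi\Big(\frac{x(e)}\Lambda\Big),$$
$$\Xi_L=\sum_ec_e\xi_e,\qquad m_L(\gamma)=\frac{pq}L\sum_ec_eA_e .$$
The two parts of $c_e$ have disjoint supports for large $L$. There is one edge per level per unit of transverse distance, and $\sum_j\nu_j^2=\mu$. Riemann sums therefore give
$$\frac{pq}L\sum_ec_e^2\to\|\varphi\|_2^2+\|\chi\|_2^2 . \tag{8}$$
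Since $|c_e\xi_e|\le CL^{-1/3}$, Lindeberg's theorem shows that $\Xi_L\Rightarrow\Xi$, jointly over finitely many test pairs.

**Step 4: two independent walks.** The following statement involves only the walks. It is proved in Appendix A, where $a_L$ is also defined.

**Proposition 1.** Let $\gamma,\gamma'$ be independent quadrant walks from $v$, stopped at $o$.

1. For every $\lambda>0$, $\ \limsup_L\mathsf E\exp\big(\lambda\big|\Psi(\gamma)-a_L|v|\big|+\lambda|I(\gamma,\gamma')|\big)<\infty$.
2. With probability tending to one, $\max_e|k_e|\le\log^3L$ and $\tau\le L^2\log L$.
3. Jointly,
$$\Psi(\gamma)-a_L|v|\Rightarrow\mathcal G+\alpha|X_t|,\qquad\Psi(\gamma')-a_L|v|\Rightarrow\mathcal G'+\alpha|X'_t|,$$
$$I(\gamma,\gamma')\Rightarrow\mathcal I_t+\big|\langle X_t\rangle\cap\langle X'_t\rangle\big|,\qquad m_L(\gamma)\Rightarrow m .$$
Here $X,X',\mathcal G,\mathcal G'$ are independent, and $\mathcal G,\mathcal G'$ are Gaussian with $\mathsf Ee^{\mathcal G}=\mathsf Ee^{\mathcal G'}=1$.

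**Step 5: identifying the limit.** By (7), Proposition 1 and (2),
$$\mathbb EZ_L(v)^2\to\mathbb E\mathcal Z(t,x)^2. \tag{9}$$

Let $\mathbb E^\gamma$ be expectation under the density $W(\gamma)/\mathbb EW(\gamma)$. The $\xi_e$ remain independent under this law. For a path satisfying part 2 of the proposition,
$$\sum_e|c_e|\big(|k_e|^2L^{-3/2}+L^{-10}\big)=\tilde O(L^{-1/2}).$$
Lemma 2, (8) and Lindeberg's theorem then show that $\Xi_L-m_L(\gamma)\Rightarrow\Xi$ under $\mathbb E^\gamma$, uniformly over such paths. Hence, for bounded Lipschitz $F$, the proposition and (3) give
$$\mathbb E\big[Z_L(v)F(\Xi_L)\big]=\mathsf E\Big[e^{\Psi(\gamma)-a_L|v|}\,\mathbb E^\gamma F(\Xi_L)\Big]\to\mathbb E\big[\mathcal Z(t,x)F(\Xi)\big]. \tag{10}$$

Combining (9), (10) and $\Xi_L\Rightarrow\Xi$, we obtain
$$\mathbb E\big(Z_L(v)-F(\Xi_L)\big)^2\to\mathbb E\big(\mathcal Z(t,x)-F(\Xi)\big)^2 .$$
Test pairs generate the two noises. The right side can therefore be made arbitrarily small by choosing finitely many pairs and then $F$. Use one common list of pairs for $v^1,\dots,v^J$, with one function $F$ for each node. This proves $(Z_L(v^i))_i\Rightarrow(\mathcal Z(t_i,x_i))_i$. The limits are positive, so we may take logarithms. ∎

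## 5 Discussion

With bounded $\kappa$ on random graphs, the spectral method and MLE differ by a constant factor. A score gradient changes this. The spectral method compares items through the data near their paths to the best item, and on a grid these paths concentrate along the sides.

Theorem 2 concerns radius one, full edge sampling and finite-dimensional distributions. Corollary 2 gives no rate at which $t_L$ may grow. It remains open to obtain Tracy–Widom fluctuations for $N=L^{2+\varepsilon}$, and to treat one comparison per edge with a growing radius.

## A Deferred proofs: Proposition 1

Throughout, $|v|=O(L^2)$. Call a sequence of random variables $R_L$ *controlled* if $\limsup_L\mathsf Ee^{\lambda|R_L|}<\infty$ for every $\lambda>0$. By Hölder's inequality, finite sums of controlled sequences are controlled.

### A.1 Regeneration

*Layer $j$* is the set of edges between levels $j$ and $j-1$. Run two independent free walks from $v$ forever. A level $j<|v|$ is a *cut* if neither walk plays in a layer higher than $j$ after first reaching level $j$.

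Split both walks at their first visits to the cuts, and record each piece relative to its starting point. This produces *blocks* $\mathcal B_0,\mathcal B_1,\dots$, each a pair of pieces. Different blocks play in disjoint layers. Let $S_i$ be the total number of steps in $\mathcal B_i$, and $H_i\ge1$ the number of levels it descends.

The blocks are independent, $\mathcal B_1,\mathcal B_2,\dots$ have the same law, and each $S_i$ has an exponential tail. These laws do not depend on $L$ or $v$. We recall the argument.

The passages between first visits to levels $j$ and $j-1$ are i.i.d., and their durations have exponential tails. Let $R_j$ count the layers higher than $j$ played in the two passages. Then $j$ is a cut exactly when $R_{j-i}\le i$ for all $i\ge0$, which has positive probability. On that event, the higher cuts are determined by the earlier passages. This gives the renewal property. Testing a level, and restarting below the first violation, finds a cut after a geometric number of failed trials. Each failed trial has a duration with an exponential tail, which gives the tail bound.

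For fixed $\lambda$ and large $L$, it follows that
$$\mathsf Ee^{\lambda g(S_i)}\le1+C/L,\qquad\text{and}\qquad\max_{i\le|v|}g(S_i)\ \text{is controlled}. \tag{11}$$
For the second claim, split according to whether $S_i>\sqrt L$. Also, $\max_{i\le|v|}S_i\le\log^2L$ with probability tending to one.

The same construction applies to a single walk, with either the level or one coordinate as the descending quantity. By (11) and superadditivity of $g$, a descent by $j$ units satisfies
$$\mathsf E\exp\Big(\lambda\sum_eg(|k_e|)\Big)\le e^{Cj/L}. \tag{12}$$

A free walk spends on average $2/\mu$ steps at each level $j\le|v|$. Let $A_{j,a}$ be the sum of $A_e$ over the edges of layer $j$ parallel to axis $a\in\{1,2\}$. Then
$$\mathsf EA_{j,a}=\frac1{2\mu}\Big(\frac1p-\frac1q\Big)=-\frac1{2pq}. \tag{13}$$
By the renewal-reward theorem, a mean per block equals $\mathsf EH_1$ times the corresponding mean per layer.

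### A.2 The free walks

Let $\gamma_0,\gamma_0'$ be the two free walks stopped at level $0$. They use at most $|v|$ blocks, and the number used is $tT/\mathsf EH_1+o(T)$ in probability. By (11), the first block and the last, incomplete block make controlled contributions to $\Psi$ and $I$. These contributions tend to zero in probability.

**Self-interaction.** Let $\Psi_i$ and $Y_i$ be the value of $\Psi$ and the transverse displacement for the first piece of $\mathcal B_i$. Primes refer to the second piece. Set
$$\bar a_L=\mathsf E\Psi_1/\mathsf EH_1,\qquad\zeta_i=\Psi_i-\bar a_LH_i .$$
By Lemma 2, $L\Psi_1$ converges pointwise to the sum of $\phi(k_e)$ over the piece, and it is dominated by $CS_1^2$. Thus $L\bar a_L$ converges to the mean of $\sum_e\phi(k_e)$ per layer. We call this mean $s$, and evaluate it in A.4. Likewise, $T\operatorname{Var}(\zeta_1)/\mathsf EH_1$ converges to some $\varsigma^2\ge0$. Define
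$$a_L=\bar a_L+\varsigma^2/(2T).$$

Apply Donsker's theorem to the array $(Y_i,Y'_i,L\zeta_i,L\zeta'_i)$. Exchanging the axes in the first piece preserves the law of a block and changes only the sign of $Y_i$. So $Y_i$ is centered and uncorrelated with the other entries, and the same holds for $Y'_i$. There are $1/\mu$ moves per level on average, with independent transverse signs, so $\mathsf EY_1^2=\mathsf EH_1/\mu$.

Consequently, the transverse positions after descending $rT$ levels, divided by $\Lambda$, converge as processes to $X_r,X'_r$. Jointly,
$$\Psi(\gamma_0)-a_L|v|\Rightarrow\mathcal G,\qquad\Psi(\gamma'_0)-a_L|v|\Rightarrow\mathcal G',\qquad \mathcal G,\mathcal G'\sim\mathcal N(-\varsigma^2t/2,\ \varsigma^2t). \tag{14}$$
The variables $\mathcal G,\mathcal G'$ are limits of functions of separate walks, so all four limits are independent.

Since $|\zeta_1|\le Cg(S_1)$ and $\mathsf E\zeta_1=0$, we have $\mathsf Ee^{\pm\lambda\zeta_1}\le1+C/L^2$. The same bound holds for $Y_1/L$. By Doob's inequality, $\Psi(\gamma_0)-a_L|v|$ and $\max_{w\in\gamma_0}|x(w)|/L$ are controlled.

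Finally, (13), the law of large numbers and continuity of $\varphi$ give, jointly with the above,
$$-\frac{pq}T\sum_e\varphi\Big(\frac{|e|}T,\frac{x(e)}\Lambda\Big)A_e\ \Rightarrow\ \int_0^t\varphi(t-r,X_r)\,dr. \tag{15}$$

**Mutual interaction.** Let $\Delta_i\in2\mathbb Z$ be the transverse gap at the start of block $i$. For $i\ge1$, $\Delta_i/2$ is a centered aperiodic random walk with finite variance, and $\mathcal B_i$ is independent of $\Delta_i$. The contribution of block $i$ to $I$ is at most $CQ_i$ in absolute value, where
$$Q_i=g(S_i)\mathbf 1\{|\Delta_i|\le S_i\}.$$
A sum of $j$ increments of $\Delta$ has atoms of size at most $C/\sqrt{j+1}$. Therefore, for $i>j$,
$$\mathsf E\big[e^{\lambda Q_i}-1\mid\mathcal B_0,\dots,\mathcal B_j\big]\le\frac C{L\sqrt{i-j}} .$$
Expand $\prod_i\big(1+(e^{\lambda Q_i}-1)\big)$ and condition successively. This gives
$$\mathsf E\exp\Big(\lambda\sum_{1\le i\le|v|}Q_i\Big)\le\sum_{j\ge0}\frac{(C\sqrt{|v|}/L)^j}{\Gamma(1+j/2)}\le C' .$$
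So $I(\gamma_0,\gamma_0')$ is controlled.

To find its limit, let $f(z,\mathcal B)=pq\sum_eA_eA'_e$ for a block whose pieces start with gap $z$, and put $\bar f(z)=\mathsf Ef(z,\mathcal B_1)$. We have $|f(z,\mathcal B_1)|\le CS_1^2\mathbf 1\{|z|\le S_1\}$, so $\bar f$ is summable. We make two replacements.

1. By Lemma 2 and (6), replace the contribution of block $i$ by $f(\Delta_i,\mathcal B_i)/L$. On the event $\max_iS_i\le\log^2L$, the total error has expectation $O\big(L^{-3/2}\sum_{i\le|v|}i^{-1/2}\big)=o(1)$.
2. Replace $f(\Delta_i,\mathcal B_i)$ by $\bar f(\Delta_i)$. The error is a martingale of variance $O\big(L^{-2}\sum_{i\le|v|}i^{-1/2}\big)=o(1)$.

A centered aperiodic walk with finite variance and its local times converge jointly to Brownian motion and its local times, uniformly in space and locally uniformly in time [Bor81]. Here the number of visits to each fixed $z\in2\mathbb Z$, divided by $2T/(\Lambda\,\mathsf EH_1)$, converges to $\mathcal I_t$. Since $T/(L\Lambda)=pq$,
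$$I(\gamma_0,\gamma'_0)\ \Rightarrow\ \frac{2pq}{\mathsf EH_1}\Big(\sum_z\bar f(z)\Big)\mathcal I_t .$$
Summing over $z$ matches each pair of parallel edges in a layer exactly once. So $\sum_zf(z,\mathcal B)=pq\sum_{j,a}A_{j,a}A'_{j,a}$. By (13) and independence of the walks, the mean of this sum per layer is $1/(2pq)$. Hence, jointly with (14) and (15),
$$I(\gamma_0,\gamma'_0)\Rightarrow\mathcal I_t. \tag{16}$$

The same argument shows that the increasing process $r\mapsto\sum_{i\le rT}Q_i$ has a continuous limit. Thus
$$\text{sums of }Q_i\text{ over }o(T)\text{ consecutive indices }i\le|v|\text{ tend to zero uniformly, in probability.} \tag{17}$$

### A.3 The boundary

Couple $\gamma$ with $\gamma_0$ until they first touch an axis, at level $K$. Let $\gamma_-$ be the common part, and let $\gamma_+$ and $\gamma_{0+}$ be the remainders of $\gamma$ and $\gamma_0$. Do the same for the primed walks.

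On an axis, $|x(w)|=|w|$. Hence $K/L$ is controlled, by A.2. The free remainder has $O(L)$ steps in probability, so its transverse displacement is $o(L)$. The transverse position of the touching point, divided by $\Lambda$, therefore converges to $X_t$. In particular, $K/\Lambda\Rightarrow|X_t|$.

**Exponential moments.** Suppose $\gamma_+$ starts at $(K,0)$. Until its first coordinate vanishes, (12) applies with $j=K$. The vertical steps form a chain with stationary law $\nu$, independent of the axis choices and the horizontal steps. So at that time the height equals $j$ with probability at most $\nu_j/\nu_0=\rho^j$. By (1), the remaining duration has an exponential tail. It follows that $\sum_eg(|k_e(\gamma_+)|)$ is controlled.

Let $K^*$ be one plus the highest level visited by the four remainders. By (1), $K^*/L$ is controlled. Let $\Theta(j)$ be the sum of $g(|k_e(\gamma_0)|)+g(|k_e(\gamma_0')|)$ over layers at most $j$. By (12) and Cauchy–Schwarz,
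$$\mathsf Ee^{\lambda\Theta(K^*)}\le\sum_{i\ge1}\big(\mathsf Ee^{2\lambda\Theta(iL)}\big)^{1/2}\,\mathsf P\big(K^*>(i-1)L\big)^{1/2}\le C .$$
Above layer $K^*$, the quadrant and free walks have identical edge counts. Therefore
$$|\Psi(\gamma)-\Psi(\gamma_0)|+|I(\gamma,\gamma')-I(\gamma_0,\gamma_0')|\le C\Big(\Theta(K^*)+\sum_eg(|k_e(\gamma_+)|)+\sum_eg(|k_e(\gamma'_+)|)\Big).$$
Together with A.2, this proves part 1 of the proposition.

**Separating the two stages.** The following hold for the primed and unprimed walks with probability tending to one.

- The duration is at most $L^2\log L$, by (1).
- Every block used above, and the final stage of $\gamma_+$, has at most $\log^2L$ steps. So no edge is played more than $\log^3L$ times, and $\gamma_-$ shares at most $\log^2L$ edges with $\gamma_{0+}$.
- The remainder $\gamma_+$ stays within $\log^2L$ of its starting axis, since its distance to that axis is a reflected walk with negative drift.
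- The part $\gamma_-$ spends at most $\log^3L$ steps within $2\log^2L$ of the axes, since a coordinate that small reaches zero within that time.

This proves part 2. It also shows that only $\tilde O(1)$ edges are played both by one of $\gamma_-,\gamma'_-$ and by one of $\gamma_+,\gamma'_+$. Each shared edge contributes $\tilde O(1/L)$.

Moreover, $I(\gamma_-,\gamma'_-)$ and $I(\gamma_0,\gamma'_0)$ differ only in the last $K^*=o(T)$ blocks, where (17) applies. Thus, in probability,
$$\Psi(\gamma)=\Psi(\gamma_0)+\Psi(\gamma_+)-\Psi(\gamma_{0+})+o(1),\qquad I(\gamma,\gamma')=I(\gamma_0,\gamma'_0)+I(\gamma_+,\gamma'_+)+o(1). \tag{18}$$

**Averaging along an axis.** Apart from $\tilde O(1)$ steps near $o$, the remainder $\gamma_+$ agrees with the walk on the half-plane $\mathbb Z\times\mathbb N$, observed in the positive columns.

The heights of this walk at its first visits to successive columns form an irreducible aperiodic chain with stationary law $\nu$. The edge counts in a column are functions of the walk after its first visit there, and their total has an exponential tail. So the ergodic theorem applies to column statistics, both for one walk and for two independent walks.

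In stationarity, the walk spends on average $4\nu_j/\mu$ steps at a node of height $j$. Hence
$$\mathsf EA_e=-\frac{\nu_j}{pq}\ \text{ for a horizontal edge at height }j,\qquad\mathsf EA_e=\frac1\mu\Big(\frac{\nu_j}p-\frac{\nu_{j+1}}q\Big)=0\ \text{ for a vertical edge.} \tag{19}$$
Let $\bar s$ be the stationary mean of $\sum_e\phi(k_e)$ per column, and set $\alpha=(\bar s-s)pq/\mu$. The errors in Lemma 2 sum to $\tilde O(L^{-1/2})$ over a remainder. The ergodic theorem therefore gives three conclusions, each in probability.

1. $\Psi(\gamma_+)-\Psi(\gamma_{0+})=(\bar s-s)K/L+o(1)=\alpha K/\Lambda+o(1)$.
2. If $\gamma_+,\gamma'_+$ follow the same axis, then by (6) and (19),
$$I(\gamma_+,\gamma'_+)=\frac{pq}L\min(K,K')\sum_j\frac{\nu_j^2}{(pq)^2}+o(1)=\frac{\min(K,K')}\Lambda+o(1).$$
Otherwise they share $\tilde O(1)$ edges, and $I(\gamma_+,\gamma'_+)=o(1)$.
3. The $\chi$-part of $m_L(\gamma)$ equals $\int_{\langle y\rangle}\chi+o(1)$, where $y\Lambda$ is the transverse position of the touching point. This uses (19) and $\mu\Lambda/(pqL)=1$.

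The $\varphi$-part of $m_L(\gamma)$ is given by (15), because $K^*=o(T)$. Combining these facts with (14), (16) and (18) proves part 3, once $s$ and $\alpha$ are identified with (5).

### A.4 The constants

Let $e$ have better endpoint $u$ and worse endpoint $w$. Give a play of $e$ the value $1/p$ if it is made from $u$, and $-1/q$ if it is made from $w$. Then $\phi(k_e)$ is $pq$ times the sum, over pairs of distinct plays, of the products of their values.

After any play of $e$, the walk is at $u$ with probability $p$ and at $w$ otherwise. By the Markov property,
$$\mathsf E\phi(k_e)=pq\,\mathsf EA_e\cdot\big(p\,\mathsf E_uA_e+q\,\mathsf E_wA_e\big).$$
In particular, vertical edges contribute nothing to $\bar s$, by (19).

Run the walk in continuous time at rate $4$, and let $\mathsf G$ be its Green function. Then $\mathsf E_zA_e=\mathsf G(z,u)/p-\mathsf G(z,w)/q$. In the plane, and for horizontal edges of the half-plane, translation invariance gives $\mathsf G(u,u)=\mathsf G(w,w)$. Reversibility gives $\mathsf G(u,w)=\rho\,\mathsf G(w,u)$. Therefore
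$$\mathsf E\phi(k_e)=-pq\,\mathsf EA_e\cdot\frac\mu p\,\mathsf G(w,u).$$

The two coordinates are now independent. With (13), this gives the formula for $s$ in (5). Let $U^+$ be the walk $U$ reflected at zero. Then (19) gives
$$\bar s-s=\frac\mu p\int_0^\infty\mathsf P(U_r=-1)\,\omega_r\,dr,\qquad\omega_r=\sum_j\nu_j\,\mathsf P_j(U^+_r=j)-\mathsf P(U_r=0).$$
The transition formula for the M/M/1 queue [Kle75, Chapter 2] reads
$$\mathsf P_j(U_r^+=j)=\mathsf P(U_r=0)+\rho^j\,\mathsf P(U_r=-2j-1)+\nu_j\,\mathsf P(U_r\le-2j-2).$$
Sum the geometric series and use $\rho^i\,\mathsf P(U_r=-i)=\mathsf P(U_r=i)$ to obtain
$$\omega_r=\mu\sum_{i\ge1}\big(1-(-\rho)^i\big)\mathsf P(U_r=-i)=\mu\Big[1-\mathsf P(U_r=0)-2\,\mathsf P\big(U_r\in\{2,4,\dots\}\big)\Big].$$
This gives the formula for $\alpha$. Since $0<\omega_r<\mu$ for $r>0$ and $\int_0^\infty\mathsf P(U_r=-1)\,dr=1/\mu$, we have $0<\alpha<q$. ∎

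## B Deferred proofs: the corollaries

### B.1 Proof of Corollary 1

Distinct scores differ by at least $\beta$, so part 1 follows from Theorem 1(b) with $\epsilon=1/n$.

For part 2, fix $y>0$ and let $j=\lfloor y\Lambda/2\rfloor$. Take $v=(2j,0)$ and $w=(j+1,j+1)$, so that $\theta^\star_v-\theta^\star_w=2\beta$. Theorem 2 applies with $t=0$ and gives $\delta_v-\delta_w\Rightarrow B(y)-by$. The upper limit of the probability of ranking correctly is therefore at most $\mathbb P(B(y)-by\ge-2\beta)$. Now let $y\to\infty$.

For part 3, clip each $y_e$ to $[p-q/2,\,p+q/2]$. With probability tending to one, this changes nothing. The clipped logits are i.i.d., with mean $\beta_L\to\beta$ and centered subgaussian norm $O(L^{-1/2})$.

By linearity, the estimate of $\theta^\star_v-\theta^\star_w$ is $(\beta_L/\beta)(\theta^\star_v-\theta^\star_w)$ plus a centered subgaussian term. Its variance proxy is $C\Omega_{v,w}/L$, where $\Omega_{v,w}=O(\log n)$ is the effective resistance of the unweighted grid [CRR+96]. A union bound makes all these terms $O(\log n/\sqrt L)$, which is less than $\beta/2$ when $L\ge C\log^2n$. ∎

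### B.2 Proof of Corollary 2

Let $\mathcal Z^{\rm nw}$ solve the stochastic heat equation from a unit mass at zero, independently of $B$. We use three known facts.

- $\mathcal Z(t,0)$ has the law of $\int\mathcal Z^{\rm nw}(t,y)e^{B(y)-b|y|}dy$ [CH16].
- $(\log\mathcal Z^{\rm nw}(t,0)+t/24)/(t/2)^{1/3}\Rightarrow\mathrm{TW}_{\mathrm{GUE}}$ [ACQ11].
- Let $\mathfrak a_t(z)=t^{-1/3}\log\mathcal Z^{\rm nw}(t,t^{2/3}z)+z^2/2$. For $t\ge1$, $z\in\mathbb R$, $\varepsilon\in(0,1]$ and $u\ge u_0$, [CGH21, Theorem 1.3] gives
$$\mathbb P\Big(\sup_{z'\in[z,z+\varepsilon]}|\mathfrak a_t(z')-\mathfrak a_t(z)|\ge u\sqrt\varepsilon\Big)\le e^{-cu^{3/2}}.$$

Apply the last bound with $\varepsilon=t^{-1/3}$ and $u=\log t$ to polynomially many adjacent intervals. With probability tending to one, for all $|y|\le t^2$,
$$\Big|\log\frac{\mathcal Z^{\rm nw}(t,y)}{\mathcal Z^{\rm nw}(t,0)}+\frac{y^2}{2t}\Big|\le2\big(t^{1/6}+|y|t^{-1/6}\big)\log t .$$
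Since $b>0$, there is an almost surely finite $M$ with $B(y)-b|y|\le M-b|y|/2$ for all $y$. The integral over $|y|\le t^2$ is therefore $\mathcal Z^{\rm nw}(t,0)\exp\big(O(t^{1/6}\log t)\big)$ in probability, where the lower bound comes from $|y|\le1$.

Given $B$, the rest of the integral has mean at most $e^{M-bt^2/2}$. This is negligible because $\mathcal Z^{\rm nw}(t,0)\ge e^{-t}$ with probability tending to one. The first claim follows.

For the second claim, apply Theorem 2 with $N=2\lfloor tT/2\rfloor$ for each integer $t$, and take a diagonal sequence. ∎
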